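# A Short Proof of the Existence Theorems for Generalized Order Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Qi and Wei proved that a generalized order tensor complementarity problem of order at least two is solvable for all constant terms if its tensors are of type $\mathbb{R}_0$ with nonzero degree. They also proved that type $\mathbb{R}$ forces degree one. We derive both statements from one explicit map on the unit ball, whose interior zeros give the solutions and whose boundary values do not involve the constant terms. The proof needs no bound on the solution set and no perturbation estimate, and it constructs no homotopy.

**AMS subject classifications:** 90C33, 15A69, 47H11

**Key words:** Generalized order tensor complementarity problems, solvability, degree theory, homogenization.

## 1. Introduction

A basic question about a complementarity problem is whether it has a solution for every constant term. For continuous positively homogeneous maps, a classical sufficient condition is due to Karamardian [7]. Gowda and Sznajder [6] used degree theory to study the question for the generalized order linear complementarity problem. Che, Qi and Wei [2] passed from matrices to tensors and introduced the generalized order tensor complementarity problem (GOTCP). Their main solvability result has two parts [2, Theorems 3.1 and 3.2]. First, a family of tensors of type $\mathbb{R}_0$ with nonzero degree is of type $\mathbb{Q}$. Second, a family of type $\mathbb{R}$ has degree one, so that each of the types $\mathbb{R}$, $\mathbb{E}$ and $\mathbb{P}$ implies type $\mathbb{Q}$.

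The proof in [2] deforms the constant term to zero, and this requires a uniform bound on the solutions along the deformation. Gowda [4] and Li and Wu [8] argue in the same way for related problems. The shortest earlier argument that we know is that of Gowda, Luo, Qi and Xiu [5, Theorem 3.1 and Corollary 3.2]. It is written for one tensor and carries over to the GOTCP. It estimates the effect of a small constant term, applies the nearness property of the degree, and rescales. A separate homotopy then gives degree one.

In this paper, we multiply the constant term by a factor that vanishes on the unit sphere. The two maps to be compared are then equal on the boundary, so there is nothing to estimate, and one identity gives both theorems.

Homogenizing and identifying Euclidean space with a ball is a classical device, familiar from the Poincaré compactification. Its closest use that we know in this subject is by Song and Qi [11, Corollary 3.2], who follow Berman and Plemmons [1]. They multiply the constant term by an extra coordinate on a simplex and solve a variational inequality there, to show that an $\mathbb{R}$ tensor is a $\mathbb{Q}$ tensor. That argument does not compute the degree or treat general tensors of nonzero degree. Our contribution is to apply the device to the minimum map on the whole ball, where it does both.

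The paper is arranged as follows. Section 2 gives the definitions and the properties of the degree that we use. Section 3 proves the two theorems and compares the proof with the earlier ones. Section 4 applies the same map to polynomial data, under the corresponding assumptions on the leading terms. Section 5 concludes.

## 2. Preliminaries

Throughout, $N\ge 2$ and $I,K\ge 1$ are integers. Inequalities between vectors are componentwise, and $\wedge$ and $\vee$ denote the componentwise minimum and maximum. We write $\mathbf{0}_I$ for the zero vector of $\mathbb{R}^I$ and $\mathbb{B}$ for the open unit ball of the Euclidean norm $\|\cdot\|_2$.

Let $T_{N,I}$ be the set of real tensors of order $N$ and dimension $I$. For $\mathcal{A}\in T_{N,I}$ and $\mathbf{x}\in\mathbb{R}^I$, the vector $\mathcal{A}\mathbf{x}^{N-1}$ has components

$$(\mathcal{A}\mathbf{x}^{N-1})_i=\sum_{i_2,\cdots,i_N=1}^{I}a_{ii_2\cdots i_N}x_{i_2}\cdots x_{i_N}.$$

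It is homogeneous of degree $N-1$ in $\mathbf{x}$.

### 2.1. Formulation of the GOTCP

Let $\widehat{\mathcal{A}}=\{\mathcal{A}_1,\cdots,\mathcal{A}_K\}$ and $\widehat{\mathbf{q}}=\{\mathbf{q}_1,\cdots,\mathbf{q}_K\}$, where $\mathcal{A}_k\in T_{N,I}$ and $\mathbf{q}_k\in\mathbb{R}^I$. Scalar multiples of a family, and inequalities for a family, are understood member by member. Put

$$\mathbf{x}\wedge(\widehat{\mathcal{A}}\mathbf{x}^{N-1}+\widehat{\mathbf{q}}):=\mathbf{x}\wedge(\mathcal{A}_1\mathbf{x}^{N-1}+\mathbf{q}_1)\wedge\cdots\wedge(\mathcal{A}_K\mathbf{x}^{N-1}+\mathbf{q}_K).$$

The problem $\mathrm{GOTCP}(\widehat{\mathcal{A}},\widehat{\mathbf{q}})$ asks for a zero of this expression, and $\mathrm{SOL}(\widehat{\mathcal{A}},\widehat{\mathbf{q}})$ is the set of all its zeros. Every solution is nonnegative. The expressions $\mathbf{x}\wedge\widehat{\mathcal{A}}\mathbf{x}^{N-1}$ and $\mathbf{x}\vee\widehat{\mathcal{A}}\mathbf{x}^{N-1}$ are read in the same way, and we set

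$$F_{\widehat{\mathcal{A}}}(\mathbf{x})=\mathbf{x}\wedge\widehat{\mathcal{A}}\mathbf{x}^{N-1}.$$

### 2.2. Basic definitions

**Definition 2.1** ([2, Definition 3.1]). *The family $\widehat{\mathcal{A}}$ is of*

1. *type $\mathbb{R}_0$ if $F_{\widehat{\mathcal{A}}}$ vanishes only at $\mathbf{0}_I$;*
2. *type $\mathbb{R}$ if it is of type $\mathbb{R}_0$ and $\mathrm{SOL}(\widehat{\mathcal{A}},\widehat{\mathbf{d}})=\{\mathbf{0}_I\}$ whenever $\widehat{\mathbf{d}}>\mathbf{0}_I$;*
3. *type $\mathbb{E}$ if $\mathbf{x}\ge\mathbf{0}_I$ and $F_{\widehat{\mathcal{A}}}(\mathbf{x})\le\mathbf{0}_I$ imply $\mathbf{x}=\mathbf{0}_I$;*
4. *type $\mathbb{P}$ if $F_{\widehat{\mathcal{A}}}(\mathbf{x})\le\mathbf{0}_I\le\mathbf{x}\vee\widehat{\mathcal{A}}\mathbf{x}^{N-1}$ implies $\mathbf{x}=\mathbf{0}_I$;*
5. *type $\mathbb{Q}$ if $\mathrm{SOL}(\widehat{\mathcal{A}},\widehat{\mathbf{q}})\neq\emptyset$ for every $\widehat{\mathbf{q}}$.*

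Let $\Omega\subset\mathbb{R}^I$ be bounded and open, and let $f:\overline{\Omega}\to\mathbb{R}^I$ be continuous with no zero on $\partial\Omega$. We use the following textbook properties of the Brouwer degree [3, Theorem 3.1].

- **(D1)** The integer $\deg(f,\Omega,\mathbf{0}_I)$ depends only on the restriction of $f$ to $\partial\Omega$.
- **(D2)** If this integer is nonzero, then $f$ has a zero in $\Omega$.
- **(D3)** If $\mathbf{0}_I\in\Omega$ is the only zero of $f$, and $f(\mathbf{x})=\mathbf{x}$ near $\mathbf{0}_I$, then this integer is one (excision and normalization).

For $\widehat{\mathcal{A}}$ of type $\mathbb{R}_0$, the GOTCP-degree of [2] is the degree of $F_{\widehat{\mathcal{A}}}$ over any bounded open set containing the origin. In particular,

$$\text{GOTCP-deg}\,\widehat{\mathcal{A}}=\deg(F_{\widehat{\mathcal{A}}},\mathbb{B},\mathbf{0}_I).$$

## 3. Existence results

Given $\widehat{\mathcal{A}}$ and $\widehat{\mathbf{q}}$, define a continuous map on the closed unit ball by

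$$\Phi_{\widehat{\mathbf{q}}}(\mathbf{x})=\mathbf{x}\wedge\Big(\widehat{\mathcal{A}}\mathbf{x}^{N-1}+(1-\|\mathbf{x}\|_2)^{N-1}\,\widehat{\mathbf{q}}\Big). \tag{3.1}$$

**Theorem 3.1.** *If $\widehat{\mathcal{A}}$ is of type $\mathbb{R}_0$ and $\text{GOTCP-deg}\,\widehat{\mathcal{A}}\ne0$, then $\widehat{\mathcal{A}}$ is of type $\mathbb{Q}$.*

*Proof.* Fix $\widehat{\mathbf{q}}$. On $\partial\mathbb{B}$ the map $\Phi_{\widehat{\mathbf{q}}}$ equals $F_{\widehat{\mathcal{A}}}$, which has no zero there by type $\mathbb{R}_0$. So (D1) gives

$$\deg(\Phi_{\widehat{\mathbf{q}}},\mathbb{B},\mathbf{0}_I)=\text{GOTCP-deg}\,\widehat{\mathcal{A}}. \tag{3.2}$$

For $\mathbf{x}\in\mathbb{B}$, put $t=1-\|\mathbf{x}\|_2>0$ and $\mathbf{y}=\mathbf{x}/t$. Then $\Phi_{\widehat{\mathbf{q}}}(\mathbf{x})=(t\mathbf{y})\wedge t^{N-1}(\widehat{\mathcal{A}}\mathbf{y}^{N-1}+\widehat{\mathbf{q}})$. Whether a minimum is zero depends only on the signs of its terms, so

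$$\Phi_{\widehat{\mathbf{q}}}(\mathbf{x})=\mathbf{0}_I\iff \frac{\mathbf{x}}{1-\|\mathbf{x}\|_2}\in\mathrm{SOL}(\widehat{\mathcal{A}},\widehat{\mathbf{q}}). \tag{3.3}$$

Since the degree in (3.2) is nonzero, (D2) provides a zero in $\mathbb{B}$, and (3.3) turns it into a solution. $\square$

Relations (3.2) and (3.3) used no assumption beyond type $\mathbb{R}_0$. We can therefore also use them to compute the degree.

**Theorem 3.2.** *If $\widehat{\mathcal{A}}$ is of type $\mathbb{R}$, then $\text{GOTCP-deg}\,\widehat{\mathcal{A}}=1$ and $\widehat{\mathcal{A}}$ is of type $\mathbb{Q}$. The same conclusions hold if $\widehat{\mathcal{A}}$ is of type $\mathbb{E}$ or of type $\mathbb{P}$.*

*Proof.* Let $\widehat{\mathcal{A}}$ be of type $\mathbb{R}$ and fix $\widehat{\mathbf{d}}>\mathbf{0}_I$. By (3.3), the origin is the only zero of $\Phi_{\widehat{\mathbf{d}}}$. At the origin, the first term of the minimum defining $\Phi_{\widehat{\mathbf{d}}}$ is $\mathbf{0}_I$ and the others are $\mathbf{d}_k>\mathbf{0}_I$. By continuity, $\Phi_{\widehat{\mathbf{d}}}(\mathbf{x})=\mathbf{x}$ nearby. Now (D3) and (3.2) give degree one, and Theorem 3.1 gives type $\mathbb{Q}$.

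It remains to check, as in [2], that type $\mathbb{P}$ implies type $\mathbb{E}$ and type $\mathbb{E}$ implies type $\mathbb{R}$. The first holds because $\mathbf{x}\ge\mathbf{0}_I$ gives $\mathbf{x}\vee\widehat{\mathcal{A}}\mathbf{x}^{N-1}\ge\mathbf{0}_I$. For the second, let $\widehat{\mathbf{d}}\ge\mathbf{0}_I$. The origin solves $\mathrm{GOTCP}(\widehat{\mathcal{A}},\widehat{\mathbf{d}})$. Any solution $\mathbf{x}$ is nonnegative and satisfies $F_{\widehat{\mathcal{A}}}(\mathbf{x})\le\mathbf{x}\wedge(\widehat{\mathcal{A}}\mathbf{x}^{N-1}+\widehat{\mathbf{d}})=\mathbf{0}_I$, so $\mathbf{x}=\mathbf{0}_I$. Taking $\widehat{\mathbf{d}}$ zero, and then positive, gives type $\mathbb{R}$. $\square$

**Remark 3.1.** The first paragraph of the last proof uses only type $\mathbb{R}_0$ and the equality $\mathrm{SOL}(\widehat{\mathcal{A}},\widehat{\mathbf{d}})=\{\mathbf{0}_I\}$ for a single $\widehat{\mathbf{d}}>\mathbf{0}_I$. This is the form of the hypothesis in [4, 5, 7].

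**Example 3.1.** Take $I=1$, $N=3$, $K=2$ and the problem $\min\{y,\ y^2-4,\ 2y^2-2\}=0$. Then

$$\Phi_{\widehat{\mathbf{q}}}(x)=\min\{x,\ x^2-4(1-|x|)^2,\ 2x^2-2(1-|x|)^2\}.$$

The boundary values $\Phi_{\widehat{\mathbf{q}}}(\pm1)=\pm1$ would be the same for any other constant terms. The zero $x=2/3$ gives the solution $y=2$.

**Remark 3.2.** All three proofs in the table use (D2), and all compute the degree from a map that is the identity near the origin. The table lists the other steps.

| Proof | Nonzero degree gives type $\mathbb{Q}$ | Type $\mathbb{R}$ gives degree one |
|---|---|---|
| Che, Qi and Wei [2] | uniform bound on solution sets; homotopy | second homotopy |
| Gowda, Luo, Qi and Xiu [5] | perturbation estimate; nearness property for small constant terms; rescaling | homotopy; second rescaling to exclude zeros along it |
| This paper | equality on the sphere; rescaling | no further step |

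The omitted steps have not been moved into the cited facts. Property (D1) is the trivial case of homotopy invariance in which the boundary values do not move. It is also the case of zero boundary perturbation in the nearness property. It replaces the general forms of both.

## 4. Extension to polynomial data

Section 6 of [2] proposes two extended GOTCPs and a generalized order polynomial complementarity problem for further study. Each has the form

$$P_0(\mathbf{y})\wedge P_1(\mathbf{y})\wedge\cdots\wedge P_K(\mathbf{y})=\mathbf{0}_I,\qquad P_k=\sum_{j=0}^{m_k}P_{k,j}, \tag{4.1}$$

where $m_k\ge1$ and $P_{k,j}:\mathbb{R}^I\to\mathbb{R}^I$ is a homogeneous polynomial map of degree $j$, possibly zero. The proof of Theorem 3.1 applies to (4.1), and compactness of the solution set follows as well.

**Theorem 4.1.** *Suppose that $G=P_{0,m_0}\wedge\cdots\wedge P_{K,m_K}$ vanishes only at the origin. Then the solution set of (4.1) is compact. If also $\deg(G,\mathbb{B},\mathbf{0}_I)\ne0$, then it is nonempty.*

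*Proof.* For $\mathbf{x}\in\overline{\mathbb{B}}$, put $t=1-\|\mathbf{x}\|_2$ and, with the convention $t^0=1$,

$$\Phi(\mathbf{x})=\bigwedge_{k=0}^{K}\ \sum_{j=0}^{m_k}t^{m_k-j}P_{k,j}(\mathbf{x}).$$

This map is continuous and equals $G$ on $\partial\mathbb{B}$. Hence its zero set $Z$ is a compact subset of $\mathbb{B}$. By (D1) and (D2), $Z$ is nonempty when $\deg(G,\mathbb{B},\mathbf{0}_I)\ne0$.

In $\mathbb{B}$ we have $\Phi(\mathbf{x})=\bigwedge_k t^{m_k}P_k(\mathbf{x}/t)$, so $\mathbf{x}\in Z$ exactly when $\mathbf{x}/t$ solves (4.1). The map $\mathbf{x}\mapsto\mathbf{x}/t$ is a homeomorphism from $\mathbb{B}$ onto $\mathbb{R}^I$, with inverse $\mathbf{y}\mapsto\mathbf{y}/(1+\|\mathbf{y}\|_2)$. It therefore carries $Z$ onto the solution set, which proves both claims. $\square$

**Remark 4.1.** For $K=1$ and $P_0(\mathbf{y})=\mathbf{y}$, this is [4, Theorem 3.1], proved there by a homotopy and a limiting argument. For two tensors of the same order with constant terms, see [8, Theorems 4.1 and 4.3]. Other existence criteria for two polynomial maps are given in [9, 10].

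## 5. Concluding remarks

We have proved the two existence theorems of [2] under their original hypotheses. Both follow from the fact that, after the substitution (3.1), all constant terms give extensions of the same map on the unit sphere. An arbitrary constant term gives solvability when the degree is nonzero, and a positive one computes the degree in type $\mathbb{R}$.

The argument needs type $\mathbb{R}_0$ to keep zeros off the sphere. It does not address the stability results of [2], which do not make that assumption.
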